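# Exact Approximation Exponent of Two-Hidden-Layer ReLU Neural Networks on Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A basic question in network approximation is how many hidden layers are needed for $N$ neurons to reach the optimal error $N^{-2s/d}$ on functions of smoothness $s$ in $d$ variables. This paper answers the question, up to logarithmic factors, for the $L^2$ error on the spatially inhomogeneous Besov classes $B^s_{q,r}([0,1]^d)$ with $d\ge2$ and $1\le q<2$. Put $\delta=1/q-1/2$. For every $s>d\delta$, we prove that the worst-case error of ReLU networks with two hidden layers decays with exponent
$$\min\left\{\frac{2s}{d},\ 4,\ \delta+\frac{d(s-d\delta)}{d-1}\right\},$$
whereas $L\ge3$ hidden layers give $\min\{2s/d,2L\}$. The third term is invisible to parameter counts and to counts of linear pieces. On the Sobolev class $W^{1,q}$ of the square, for example, two hidden layers are polynomially suboptimal exactly when $q<6/5$, and they lose half of the exponent as $q\to1$. The lower bound hides narrow radial bumps between the hyperplanes of the first layer. The upper bound sorts wavelet locations by their clustering and shares one first layer among many gated groups.

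## I. Introduction

Depth is among the first choices made in designing a network, and the right choice depends on the target. Many signals are smooth in most places and irregular near a few unknown locations. Besov classes with integrability $q<2$ are the standard model for such signals, and linear methods are suboptimal on them [1]. Deep ReLU networks adapt to this inhomogeneity [2]. We determine how many hidden layers they need in order to do so with a nearly optimal number of neurons.

The rates at large depth are well understood. Yarotsky [3] and Petersen and Voigtlaender [4] obtained rates for smooth and piecewise smooth functions in terms of the number of weights. Shen et al. [5] showed that three hidden layers of width $O(N)$ give error $O(N^{-2s/d})$ on Hölder classes with $s\le1$, and that two suffice when $d=1$. Lu et al. [6] treated higher smoothness, and Nagler [7] recently found the sharp logarithmic factor for Hölder classes. Siegel [8] handled Besov classes with deep networks of fixed width. Yang [9] proved the rate $(WL)^{-2s/d}$ on all Besov classes satisfying the strict embedding condition, provided that the width $W$ and the depth $L$ exceed unspecified thresholds.

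Much less is known about the depth threshold, and Yang [9] posed its estimation as a problem. Yarotsky [3] and Safran and Shamir [10] counted linear pieces to show that $L$ hidden layers cannot beat $N^{-2L}$, which forces $L\ge s/d$. Liu et al. [11] used this saturation to separate ReLU from smooth activations. Siegel [8] used VC dimension to show that no fixed depth beats $(N^2\log N)^{-s/d}$. Neither exponent depends on $q$, and these bounds leave open whether two hidden layers suffice whenever $s\le2d$.

A separate line of work concerns localization. Chui et al. [12] showed that a second hidden layer permits localized approximation that one layer cannot provide. Eldan and Shamir [13] separated these two depths with a radial function in high dimension. Oskolkov [14] and Konovalov et al. [15] showed that sums of ridge functions approximate radial functions essentially no better than polynomials of the corresponding degree. Lemma 16 is a version of that fact, with a short proof included. Our constructions also use sawtooth refinement [3], [6], table lookup [5], [16], random sampling of neurons [17], and cutoffs formed by subtracting constraint violations inside a ReLU [4], [18].

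This paper determines the $L^2$ approximation exponent at every fixed depth $L\ge2$, for all $d\ge2$, $1\le q<2$, and $s>d(1/q-1/2)$. The least depth attaining the optimal exponent is $\max\{2,\lceil s/d\rceil\}$, except in an explicit range of $s$ next to the embedding threshold, where it is three. Two hidden layers can form any one bump cheaply, but forming many narrow bumps at arbitrary positions with a square-root number of neurons takes a third. This settles the depth problem of [9] for these classes at the level of exponents. Logarithmic factors and other error norms are not determined.

Section II introduces the networks and function classes. Section III builds gated local functions, and Section IV assembles them into approximations of Besov functions. Section V proves the lower bounds and derives the exponents and the minimum depth. Section VI summarizes the consequences.

## II. Preliminaries

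**Definition 1 (ReLU neural network).** Let $\sigma(t)=\max\{0,t\}$. A ReLU network with $L$ hidden layers is a map
$$A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R,$$
where the $A_i$ are arbitrary real affine maps and $\sigma$ acts coordinatewise. Its neuron count is the sum of its hidden widths. A *layer-$i$ feature* is an affine combination of the outputs of hidden layer $i$. Layer-$0$ features are affine functions of the input.

**Definition 2 (Besov ball).** Fix $d\ge2$, $1\le q<2$, $1\le r\le\infty$, and $s$ such that
$$\delta=\frac1q-\frac12\in\Big(0,\frac12\Big],\qquad \gamma=s-d\delta>0.$$
Let $\Omega=[0,1]^d$, and let $\omega(f,t)_q$ be the $L^q(\Omega)$ modulus of smoothness of order $\lfloor s\rfloor+1$. The set $\mathcal B$ is the unit ball of the norm
$$\|f\|_{B^s_{q,r}}=\|f\|_{L^q(\Omega)}+\big\|t^{-s}\omega(f,t)_q\big\|_{L^r((0,\infty),\,dt/t)}.$$

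Constants may depend on $d,s,q,r,L$ and on fixed auxiliary functions. The integer $W\ge2$ is a size parameter, and $A\lessapprox B$ means $A\le C(\log W)^CB$.

Put $H(t)=\mathbf 1[t>0]$. An *extended network* may use either $\sigma$ or $H$ at each neuron.

**Lemma 3 (Step neurons).** On a compact domain, every extended network is an $L^2$ limit of ReLU networks of the same depth with at most twice as many neurons.

*Proof.* As $B\to\infty$, the function $\sigma(Bt)-\sigma(Bt-1)$ converges boundedly to $H(t)$ for every $t$. Make this substitution in the last layer that contains step neurons. The later layers are continuous, so the output converges pointwise and boundedly, and hence in $L^2$. Fix a large $B$ and repeat with the preceding layer. ∎

In Sections III and IV, networks are extended networks on a compact domain, and errors are $L^2$ errors. Let $z$ be a layer-$i$ feature and fix $J$ knots $\tau$. The $O(J)$ neurons $\sigma(\pm z)$, $\sigma(z-\tau)$, $H(z-\tau)$ make every piecewise affine function of $z$ with these knots a layer-$(i+1)$ feature. The pieces are left-open and right-closed, and jumps are allowed. The same neurons serve all such functions.

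**Definition 4 (Density and length).** A dyadic cube is a set $t(a+[0,1)^d)$ with $a\in\mathbb Z^d$ and $t\in\{1,2,4,\ldots\}$. A finite set $Y\subset\mathbb Z^d$ has *density at most $\mu$* if every dyadic cube of side $t$ contains at most $\mu t$ of its points. It has *length at most $\lambda$* if it is covered by dyadic cubes whose sides sum to at most $\lambda$.

If $Y$ has length at most $\lambda$ and $|w|=O(1)$, then $x\mapsto w\cdot x$ maps the $O(1)$-neighborhood of $Y$ into $O(\lambda)$ unit intervals.

## III. Formation of Gated Local Functions

The *cell* of $c\in\mathbb Z^d$ is $c+(0,1]^d$. For a fixed polynomial $P$, let $P_Y$ equal $P(x-c)$ on the cell of each $c\in Y$ and vanish elsewhere. Fix also a compactly supported function $\psi\in C^{d+2}(\mathbb R^d)$ and a sufficiently large integer constant $\kappa$. A set is *spaced* if it lies in one coset of $\kappa\mathbb Z^d$.

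Suppose that each coordinate axis is cut into at most $J$ intervals, and let $i_l(x_l)\in\{1,\ldots,J\}$ number the interval containing $x_l$. Then
$$\operatorname{key}(x)=\sum_{l=1}^d(J+1)^{l-1}i_l(x_l)$$
is a layer-$1$ feature costing $O(J)$ neurons. It takes distinct positive integer values on the product boxes.

**Lemma 5 (Exact gate).** Let $v$ be a vector of layer-$i$ features, let $g$ be an integer-valued layer-$i$ feature, and let $\Phi$ have one hidden layer of $Q\ge1$ neurons. Then $\mathbf 1[g=0]\Phi(v)$ is a layer-$(i+1)$ feature costing $O(Q)$ neurons.

*Proof.* Each term of $\Phi(v)$ is a multiple of $\alpha(a)$, where $\alpha\in\{\sigma,H,1\}$ and $a$ is a layer-$i$ feature. Choose $M>\sup|a|$. The function $\tilde\alpha=\alpha\mathbf 1_{(-M,M]}$ has at most three knots, and
$$\tilde\alpha(a+2Mg)=\mathbf 1[g=0]\,\alpha(a).\qquad∎$$

**Definition 6 (Expansion).** A function $h$ has an *expansion of order $\eta$ in layer $i$* on a set $S$ if
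$$h=v_0+\eta\,\Pi(v_1,\ldots,v_J)\quad\text{on }S.$$
Here all $v_j$ are layer-$i$ features, and $v_1,\ldots,v_J$ are $O(1)$ on $S$. The number $J$ and the degree and coefficients of the polynomial $\Pi$ are $O(1)$. In particular, the *main term* $v_0$ equals $h+O(\eta)$ on $S$.

**Lemma 7 (Polynomial refinement).** Let $Q$ and $T$ be positive integers.

(a) An expansion of order $\eta$ in layer $i$ yields one of order $\eta Q^{-2}$ in layer $i+1$, using $O(Q)$ neurons.

(b) If $Y$ is spaced and has length at most $\lambda$, then $O(\lambda T)$ neurons give an expansion of $P_Y$ of order $T^{-2}$ in layer $1$ on the cells of $Y$. Its main term is $O(1)$ everywhere.

*Proof.* Polynomials of degree at most $M$ in $J$ variables are spanned by the powers $(w\cdot v)^j$ with $j\le M$ and $w\in\{1,\ldots,M+1\}^J$. It therefore suffices to expand a univariate polynomial $p(z)$ of a bounded argument $z=w\cdot v$. Put $z_0=(\lceil Qz\rceil-1)/Q$ and $\tau=Q(z-z_0)\in(0,1]$. Taylor's formula gives
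$$p(z)=p(z_0)+p'(z_0)(z-z_0)+Q^{-2}\sum_{j\ge2}\frac{Q^{2-j}}{j!}\,p^{(j)}\Big(z-\frac\tau Q\Big)\tau^j .$$
The first two terms and $\tau$ are piecewise affine in $z$, with $O(Q)$ knots on the relevant range. The sum is a polynomial in $(z,\tau)$ with bounded coefficients. Carrying $v_0$ through the new layer proves (a).

For (b), use the same formula with $Q=T$ and $z=w\cdot(x-c)$. Let $Y\subset c_0+\kappa\mathbb Z^d$. On the cell of $c$, the number $z$ lies in $(0,\kappa)$ and equals $w\cdot(x-c_0)$ modulo $\kappa$. Thus all required features are piecewise affine functions of $w\cdot x$. They are needed on $O(\lambda)$ unit intervals, with $O(T)$ knots in each, and we set them to zero elsewhere. ∎

**Lemma 8 (Ridge sampling).** For every positive integer $Q$, there is a random one-hidden-layer network $\Phi$ with $2Q$ neurons such that $\mathbb E\Phi=\psi$ pointwise and
$$\mathbb E\int_{|u|\le m}|\Phi-\psi|^2\,du\le \frac{Cm^{d-1}}{Q}\qquad\text{for all }m\ge1.$$

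*Proof.* Let $\theta$ be uniform on the unit sphere. Fourier inversion in polar coordinates gives
$$\psi(u)=\mathbb E_\theta\,\phi_\theta(\theta\cdot u),\qquad \phi_\theta(t)=c_d\int_{\mathbb R}\hat\psi(\xi\theta)|\xi|^{d-1}e^{i\xi t}\,d\xi .$$
The function $\xi|\xi|^{d-1}\hat\psi(\xi\theta)$ and its first two weak derivatives are integrable, uniformly in $\theta$. Hence $|\phi_\theta'(\tau)|\le C/(1+\tau^2)$. Since $\phi_\theta$ vanishes at infinity,
$$\psi(u)=-\mathbb E_\theta\int\phi_\theta'(\tau)\big(H(\theta\cdot u)-H(\theta\cdot u-\tau)\big)\,d\tau .$$
Sample $(\theta,\tau)$ with density $|\phi_\theta'(\tau)||\tau|^{1/2}/Z$, where the normalizing constant $Z$ is finite. The resulting unbiased estimator is $\pm Z|\tau|^{-1/2}$ times the indicator of a slab of width $|\tau|$. Its squared norm on the ball is $O(m^{d-1})$. Average $Q$ independent copies. ∎

**Lemma 9 (Projections of sparse sets).** Let $Y$ have at most $W^2$ points and density at most $\mu$, where $\mu\ge1$. Then
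$$\sum_{c\in Y}\frac1{1+|x-c|}\lessapprox\mu\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
Moreover, $Y$ splits into $O(\log W)$ parts, each with an orthonormal frame $\theta_1,\ldots,\theta_d$, such that every point conflicts with $\lessapprox\mu$ points of its part. Here $c$ and $c'$ *conflict* if $|\theta_l\cdot(c-c')|\le\kappa$ for some $l$.

*Proof.* A ball of radius $2^i$ contains $O(\mu2^i)$ points of $Y$. Each dyadic shell around $x$ therefore contributes $O(\mu)$ to (1). The points beyond distance $W^2$ contribute at most one in total.

For a uniformly random frame, $c$ and $c'$ conflict with probability at most $C/(1+|c-c'|)$. By (1) and Markov's inequality, some frame gives $\lessapprox\mu$ conflicts to each of at least half of the points. Remove these points and repeat. ∎

For the rest of this section, let
$$1\le k\le W^2,\qquad \beta=k/W^2.$$
The next lemma covers sets short enough for the first layer to resolve every cell.

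**Lemma 10 (Cells of a short set).** Let $\mu\ge\max\{1,k/W\}$. Let $Y$ be spaced, with at most $k$ points, density at most $2\mu$, and length at most $\lambda=O(k/\mu)$. Then two hidden layers with $\lessapprox W$ neurons approximate $P_Y$ with error $O(\sqrt k\,\beta^2)$.

*Proof.* Apply Lemma 7(b) with $T=\lceil W\mu/k\rceil$, and call the main term $v_0$. Cut axis $l$ at all $c_l$ and $c_l+1$ with $c\in Y$, and form $\operatorname{key}$. These steps cost $O(W)$ first-layer neurons.

Suppose first that $\mu\le W$. Split $Y$ by Lemma 9. Color each part greedily with $\lessapprox\mu$ colors so that conflicting points receive different colors. For one color class, define a step function $a(t)$ with integer knots. It equals the key of the cell of $c$ on the unit intervals that meet the $\theta_1$-projection of that cell, and it is zero elsewhere. Nonconflicting cells use different intervals, so $a$ is well defined. All classes of a part share $O(\lambda)$ knots.

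The feature
$$g(x)=\operatorname{key}(x)-a(\theta_1\cdot x)$$
vanishes exactly on the cells of the class. Apply Lemma 7(a) with $Q=\lceil W/\mu\rceil$, gate the new main term by $g$, and sum over the classes. This uses $\lessapprox\mu Q=O(W)$ second-layer neurons. The pointwise error is $O((TQ)^{-2})=O(\beta^2)$ on the cells of $Y$ and zero elsewhere.

Suppose now that $\mu>W$. Then $T\ge1/\beta$, so $v_0$ is already accurate enough, and it remains to select the cells. Order $Y$ so that each dyadic cube occupies a consecutive run, and deal the points cyclically into $W$ groups. Every group has density at most $3\mu/W$.

Fix a bounded, compactly supported function $\phi$ that equals one on $[-\sqrt d-1,\sqrt d+1]$ and has vanishing moments of orders $0,\ldots,d-1$. Let $\theta$ be uniform on the sphere and let $U$ be independent and uniform on $[0,1]$. Put
$$\chi(u)=\mathbb E\,\phi(\theta\cdot u+U).$$
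Then $\chi=1$ for $|u|\le\sqrt d$. The function $\bar\phi(t)=\mathbb E\phi(t+U)$ has the same vanishing moments. If $p$ is the density of a coordinate of $\theta$, then
$$\chi(u)=|u|^{-1}\int\bar\phi(t)\,p(t/|u|)\,dt=O(|u|^{-d-1})$$
for large $|u|$, by Taylor expansion of $p$ at zero.

Let $[t]_U$ be the least point of $U+\mathbb Z$ that is at least $t$. For a group $G$ and independent random signs $\epsilon_c$, define
$$S(x)=\sum_{c\in G}\epsilon_c\,\phi\big([\theta\cdot x]_U-\theta\cdot c\big).$$
Since $[t]_U-t$ is uniform on $[0,1)$,
$$\mathbb E_{\theta,U}S(x)=\sum_{c\in G}\epsilon_c\chi(x-c).$$
Fix $x$ in the cell of a point $c'$ of the coset containing $Y$. Its *ideal value* is $\epsilon_{c'}$ if $c'\in G$ and zero otherwise. For large $\kappa$, the decay of $\chi$ puts the mean of $S(x)$ within $1/12$ of the ideal value.

Put $V(x)=\mathbb E_{\theta,U}S(x)^2$ and $b=\lceil(d+10)\ln W\rceil$. The inequalities of Minkowski and Khintchine, followed by (1), give
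$$\big(\mathbb E_\epsilon V(x)^b\big)^{1/b}\le2b\sum_{c\in G}\mathbb E\,\phi(\theta\cdot(x-c)+U)^2\le\sum_{c\in G}\frac{Cb}{1+|x-c|}\lessapprox\frac\mu W .$$
Hence there is a number $V_0$ with $1\le V_0\lessapprox\mu/W$, independent of $x$ and $G$, such that $V(x)\le V_0$ except with probability $e^{-b}$. On this event, clipping $S(x)$ to $[-12V_0,12V_0]$ changes its mean by at most $1/12$.

Let $g_G$ be the average of the clipped functions over $D=\lceil CbV_0\rceil$ independent pairs $(\theta,U)$, with the same pairs for all groups. By Bernstein's inequality, $g_G(x)$ is within $1/4$ of the ideal value except with total probability $3e^{-b}$. Each clipped function is a step function of $\theta\cdot x$ on $O(\lambda)$ knots that do not depend on $G$. All the $g_G$ together therefore cost
$$O(D\lambda)\lessapprox k/W\le W$$
first-layer neurons.

Let $\Lambda(x)$ count the coordinates $l$ for which $x_l$ lies in no interval $(c_l,c_l+1]$ with $c\in Y$. This layer-$1$ feature plays the role of the total violation in [18]. Choose $A>\max_G\sup|g_G|$ and $B>4\sup|v_0|$, and output
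$$\sum_G\sum_\pm\Big(\sigma\big(v_0+BE_G^\pm\big)-\sigma\big(BE_G^\pm\big)\Big),\qquad E_G^\pm=\pm g_G-\frac12-A\Lambda .$$
This uses $4W$ second-layer neurons, and each summand is $O(1)$. The output vanishes outside $\{\Lambda=0\}$, which is a union of $O(W^d)$ cells of the coset. At a point of this set where no $g_G$ fails, the output is $v_0$ on the cells of $Y$ and zero on the other cells. The expected squared error is therefore
$$O\big(k\beta^4+W^d\,W^2e^{-b}\big)=O\big(k\beta^4+W^{-8}\big)=O(k\beta^4).$$
Some outcome meets this bound. ∎

When the first layer cannot resolve the cells, it can still enclose each location in a larger box.

**Lemma 11 (Scattered translates).** Let $k>W$ and $n>W$. Let $Y$ have at most $k$ points, diameter $O(n)$, and density at most $\mu=k/W$. Then two hidden layers with $\lessapprox W$ neurons approximate $\sum_{c\in Y}\psi(x-c)$ with error
$$\lessapprox\sqrt k\,\Big(\frac{kn^{d-1}}{W^{d+1}}\Big)^{1/2}.$$

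*Proof.* Split $Y$ by Lemma 9, and split each part according to the residues of the $d$ integers $\lfloor\theta_l\cdot c\rfloor$ modulo $\kappa$. It suffices to treat one resulting set.

Each axis of its frame is tiled by slots of length $\kappa$ so that the projection of every $\operatorname{supp}\psi(\cdot-c)$ lies in one slot. Points sharing a slot conflict, so each slot holds $\lessapprox\mu$ points. Put $m=n/W$. Merge consecutive slots, closing an interval once it has length at least $m$ or holds at least $\mu$ points. This covers the projections by $O(W)$ intervals, each of length $O(m)$ and holding $\lessapprox\mu$ points. Each translate is thus supported in a product box of diameter $O(m)$.

Color the points with $\lessapprox\mu$ colors so that points of equal color share no interval. Number the points of one class by $1,\ldots,M$. On axis $l$, let $a_l$ be the step function giving the number of the class point in the current interval. Where there is no such point, put $a_1=-1$ and $a_l=0$ for $l\ge2$. Then
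$$g(x)=\sum_{l=2}^d(M+2)^l\big(a_l(\theta_l\cdot x)-a_1(\theta_1\cdot x)\big)$$
vanishes exactly on the boxes of the class, which are disjoint. The same knots give features equal to $\theta_l\cdot(x-c)$ on the interval of $c$. Hence they give a vector of features $u$ equal to $x-c$ on the box of $c$.

Take $Q=\lceil W/\mu\rceil$. For each class, draw an independent $\Phi$ from Lemma 8 and form $\mathbf 1[g=0]\Phi(u)$ by Lemma 5. The sum uses $\lessapprox W$ neurons. The errors of the classes are independent and have mean zero pointwise, so the expected squared error of the sum is $O(km^{d-1}/Q)$. This is the claimed bound. ∎

A third hidden layer can cut each box down to its cell, which removes the dependence on $n$.

**Lemma 12 (Cells at greater depth).** Let $L\ge3$, and let $Y$ be spaced with at most $k$ points. Then $L$ hidden layers with $O(W)$ neurons approximate $P_Y$ with error $O(\sqrt k\,\beta^L)$.

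*Proof.* Suppose that $k\le W$. The set $Y$ has length at most $k$. Apply Lemma 7(b) with $T=\lceil W/k\rceil$, and then apply Lemma 7(a) with $Q=W$ in layers $2,\ldots,L$. The final order is at most $k^2W^{-2L}\le\beta^L$. With $\operatorname{key}$ as in Lemma 10, a step function of $\operatorname{key}$ with $O(k)$ knots is zero on the cells of $Y$ and one elsewhere. Compute it in layer $2$, carry it to layer $L-1$, and use it to gate layer $L$.

Suppose that $k>W$, and put $K=\lceil k/W\rceil$. On each axis, isolate the unit intervals onto which more than $K$ cells project. Cut the rest greedily at integers into maximal intervals receiving at most $K$ cells. This gives $O(W)$ intervals per axis, and each product box contains at most $K$ cells of $Y$. Form $\operatorname{key}$ for these boxes. Cut its range greedily into $O(W)$ intervals, each corresponding to at most $K$ cells.

Use $O(K)$ colors so that cells of equal color share neither a key interval nor an axis interval longer than one. For one class, there are layer-$1$ features $u_l$ equal to $x_l-c_l$ on the axis interval of each class cell $c$. Let $a$ be the step function that equals, on each key interval, the key of the class cell there, or zero if there is none. Then
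$$g=(d+1)\big(\operatorname{key}-a(\operatorname{key})\big)+\#\{l:u_l\notin(0,1]\}$$
is a layer-$2$ feature that vanishes exactly on the cells of the class. It costs $O(W)$ shared neurons and $O(1)$ neurons per class.

On these cells, $P(u)$ is an expansion of order one in layer $1$. Refine it in layers $2,\ldots,L$ with $Q=\lceil W/K\rceil\ge1/(2\beta)$, and gate layer $L$ by $g$. Summing over the classes uses $O(W+KQ)=O(W)$ neurons. The pointwise error is $O(\beta^{2L-2})=O(\beta^L)$ on the cells of $Y$ and zero elsewhere. ∎

## IV. Function Approximation by Gated Local Functions

We now apply the constructions to wavelet expansions. We use the standard coefficient estimate for compactly supported biorthogonal spline wavelets [19], [20, Ch. 3], applied to an extension of $f$ to $\mathbb R^d$ [21]. It provides finitely many compactly supported functions $\psi\in C^{d+2}$, each polynomial on every cell, such that every $f\in\mathcal B$ satisfies
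$$f(x)=\sum_{n=1,2,4,\ldots}\ \sum_\psi\ \sum_{c\in\mathbb Z^d}a_{n,\psi,c}\,\psi(nx-c),\qquad \|(a_{n,\psi,c})_c\|_{\ell^q}<A_n:=Cn^{-s+d/q},\tag{2}$$
with convergence in $L^2(\Omega)$. The usual half-integer knots are made integral by doubling $n$ and $c$. We keep only the $O(n^d)$ translates at each level whose supports meet $\Omega$.

**Lemma 13 (Sums of translates).** Let $1\le k\le W^2$, and let $X\subset\mathbb Z^d$ consist of at most $k$ points within distance $O(1)$ of $[0,n]^d$. For $L\ge2$, a network with $L$ hidden layers and $\lessapprox W$ neurons approximates $\sum_{c\in X}\psi(x-c)$ on $[0,n]^d$ with error
$$\lessapprox\sqrt k\,\big((k/W^2)^L+\Delta\big).$$
Here $\Delta=\min\{1,(kn^{d-1}/W^{d+1})^{1/2}\}$ if $L=2$, $k>W$, and $n>W$. Otherwise $\Delta=0$.

*Proof.* Split $\psi$ into its polynomial pieces and split the index set into cosets of $\kappa\mathbb Z^d$. The sum over any subset of $X$ then becomes a sum of $O(1)$ translates of functions $P_Y$, with $Y$ spaced and contained in that subset. For $L\ge3$, Lemma 12 finishes the proof.

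Let $L=2$ and $\mu_0=\max\{1,k/W\}$. Run through the numbers $\mu=2^i\mu_0\le k$ with $i\ge0$ in decreasing order. While some dyadic cube of side $t$ contains more than $\mu t$ remaining points, move those points into a set $X_\mu$.

At the start of stage $\mu$, the remaining set has density at most $2\mu$. The cubes chosen during the stage have sides summing to at most $k/\mu$. Thus Lemma 10 applies to the spaced subsets of each of the $O(\log W)$ sets $X_\mu$.

The final remainder has density at most $\mu_0$. If $k\le W$ or $n\le W$, its length is $O(\min\{k,n\})=O(k/\mu_0)$, so Lemma 10 applies again. Otherwise, use the better of Lemma 11 and the zero function. The latter has error $O(\sqrt k)$ because the supports have bounded overlap. Place all the networks in parallel. ∎

Define
$$\rho_2=\min\Big\{\frac{2s}d,\ 4,\ \delta+\frac{d\gamma}{d-1}\Big\},\qquad \rho_L=\min\Big\{\frac{2s}d,\ 2L\Big\}\quad(L\ge3).$$

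**Corollary 14 (Besov approximation).** For $L\ge2$, every $f\in\mathcal B$ is approximated in $L^2(\Omega)$ with error $\lessapprox W^{-\rho_L}$ by a ReLU network with $L$ hidden layers and $\lessapprox W$ neurons.

*Proof.* Since $q<2$, level $n$ of (2) has norm $O(n^{-d/2}A_n)=O(n^{-\gamma})$. Discarding the levels $n>W^{4/\gamma}$ costs $O(W^{-4})$. Write each remaining $|a_{n,\psi,c}|/A_n$ in binary and keep $C\log W$ digits, at a further cost $O(W^{-4})$. What remains is a sum of $O(\log^2W)$ functions
$$\pm A_n2^{-i}\sum_{c\in X}\psi(nx-c).$$
By (2), the set $X$ has at most $k=\min\{2^{iq},Cn^d\}$ points, and $2^{-i}\le k^{-1/q}$. An error $\varepsilon\sqrt k$ for the unscaled sum on $[0,n]^d$ therefore contributes at most
$$C\varepsilon\,n^{-\gamma}k^{-\delta}\le C'\varepsilon\,k^{-s/d}.\tag{3}$$

If $k>W^2$, the zero function has $\varepsilon=O(1)$ and contributes $O(W^{-2s/d})$. Otherwise apply Lemma 13. Its first term contributes, up to logarithms,
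$$k^{-s/d}(k/W^2)^L\le\max\{W^{-2L},W^{-2s/d}\}.$$

For the term $\Delta$, write $n=W^\nu$ and $k=W^\zeta$ with $\nu,\zeta\ge1$. By the left side of (3), it contributes $\lessapprox W^{-e(\nu,\zeta)}$, where
$$e(\nu,\zeta)=\gamma\nu+\delta\zeta+\tfrac12\max\{0,\ d+1-\zeta-(d-1)\nu\}.$$
This function is affine on the triangle with vertices $(1,1)$, $(1,2)$, and $(d/(d-1),1)$. In the rest of the quadrant it increases in both variables. Its minimum is therefore one of
$$\gamma+\delta+\tfrac12,\qquad \gamma+2\delta,\qquad \delta+\frac{d\gamma}{d-1}.$$
Since $\delta\le1/2$ and $d\ge2$, the first two values are at least $2\gamma/d+2\delta=2s/d$. Hence $e\ge\rho_2$. Sum the networks and apply Lemma 3. ∎

## V. Approximation Exponents and Minimum Depth of ReLU Networks

**Definition 15 (Worst-case error and minimum depth).** Let
$$E_L(N)=\sup_{f\in\mathcal B}\ \inf_\Phi\ \|f-\Phi\|_{L^2(\Omega)},$$
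where $\Phi$ ranges over ReLU networks with $L$ hidden layers and at most $N$ neurons. Let $L^*$ be the least $L\ge1$ such that $E_L(N)\le N^{-2s/d+o(1)}$.

A *ridge function* is a function $u\mapsto g(\theta\cdot u)$ with $|\theta|=1$ and $g$ continuous. Let $\mathbb B$ be the closed unit ball.

**Lemma 16 (Narrow radial bumps).** There is $c_d>0$ with the following property. Let $\varphi\in L^2$ be radial and supported in $\{|u|\le t\}$, where $t\le c_dN^{-1/(d-1)}$. Then every sum $G$ of $N$ ridge functions satisfies
$$\|\varphi-G\|_{L^2(\mathbb B)}\ge\tfrac12\|\varphi\|_2.$$

*Proof.* Let $\theta_1,\ldots,\theta_N$ be the directions. Let $\mathcal H$ be the space of homogeneous polynomials of degree $j$, where $j$ is least with $\dim\mathcal H\ge16N$. Then $j=O(N^{1/(d-1)})$.

Equip $\mathcal H$ with the inner product of normalized surface measure on the sphere. Let $p_1,p_2,\ldots$ be an orthonormal basis of the subspace vanishing at all $\theta_i$, and put
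$$P=\frac1{\dim\mathcal H}\sum_ap_a^2 .$$
For an orthonormal basis of all of $\mathcal H$, the sum of squares equals $\dim\mathcal H$ on the sphere, by rotation invariance. Hence $0\le P\le1$ on the sphere. The subspace has codimension at most $N$, so
$$\mathbb E_\theta(1-P(\theta))^2\le\mathbb E_\theta(1-P(\theta))\le\tfrac1{16}.\tag{4}$$

Next we remove the low moments of $\varphi$. Let $p$ be its orthogonal projection in $L^2(\mathbb B)$ onto the polynomials of degree at most $2j-2$. Orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$ [22, Thm. 7.3.3]. Expanding $p$ in their tensor products on the cube inscribed in $\mathbb B$ gives $|p(u)|\le Cj^{d/2}\|p\|_{L^2(\mathbb B)}$ for $|u|\le1/(2\sqrt d)$. Thus
$$\|p\|_{L^2(\mathbb B)}^2=\langle\varphi,p\rangle\le C(jt)^{d/2}\|\varphi\|_2\|p\|_{L^2(\mathbb B)}.$$
For small $c_d$, the function $F=(\varphi-p)\mathbf 1_{\mathbb B}$ therefore satisfies $\|\varphi-F\|_2\le\|\varphi\|_2/4$ and $\|F\|_2\le\|\varphi\|_2$. It is radial and orthogonal to $1,|u|^2,\ldots,|u|^{2j-2}$.

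By Newton's theorem, the Newtonian potential $w_1$ of $F$ vanishes outside $\mathbb B$, since $F$ is radial with integral zero. For $d=2$ we use the logarithmic potential. Testing the equation $\nabla^2w_1=F$ against $|u|^{2i}$ shows that $w_1$ is orthogonal to $1,\ldots,|u|^{2j-4}$. Repeating this step gives $w\in L^2$, supported in $\mathbb B$, with $(\nabla^2)^jw=F$.

The distribution $h=P(\partial)w$ is supported in $\mathbb B$. Since $P$ is homogeneous of degree $2j$,
$$\hat h(\xi)=P(\xi/|\xi|)\,\hat F(\xi).$$
Hence $h\in L^2$ and $\|h\|_2\le\|\varphi\|_2$. As $\hat F$ is radial, (4) gives $\|F-h\|_2\le\|\varphi\|_2/4$. It follows that $\langle\varphi,h\rangle\ge\|\varphi\|_2^2/2$.

Finally, $\hat h$ vanishes on each line $\mathbb R\theta_i$. The image of the measure $h\,du$ under $u\mapsto\theta_i\cdot u$ is therefore zero, so $\langle G,h\rangle=0$. The Cauchy–Schwarz inequality applied to $\langle\varphi-G,h\rangle$ proves the claim. ∎

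**Lemma 17 (Balls that avoid hyperplanes).** There is $c>0$ such that the following holds for large $N$, with $R=c/N$ and $k=\lceil24(d+1)N\ln N\rceil$. There is a family of at most $k$ disjoint balls of radius $R$ in $\Omega$ such that any $N$ hyperplanes miss at least $k/2$ of them.

*Proof.* Draw $k$ independent uniform centers from $[1/4,3/4]^d$. Discretizing normals and offsets gives $O(R^{-d})$ slabs of width $4R$ such that the $R$-neighborhood in $\Omega$ of any hyperplane lies in one of them. For small $c$, a center falls in a given slab with probability at most $1/(8N)$.

By Chernoff's bound, a given slab holds more than $k/(4N)$ centers with probability at most $e^{-k/(24N)}\le N^{-d-1}$. With probability tending to one, no slab does so. The expected number of pairs of centers within distance $2R$ is $O(k^2R^d)=O(\log^2N)$. Hence, with probability tending to one, deleting all such pairs removes at most $k/4$ centers. Any $N$ hyperplanes meet at most $k/4$ of the remaining balls. ∎

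**Theorem 18 (Localization barrier).** For large $N$,
$$E_2(N)\ge c\,N^{-\delta-d\gamma/(d-1)}(\log N)^{-\delta}.$$

*Proof.* Take the balls of Lemma 17, with centers $x_i$. Fix a nonzero smooth radial function $\varphi$ supported in $\mathbb B$. Put
$$t=c_dRN^{-1/(d-1)},\qquad f(x)=a\sum_i\varphi\Big(\frac{x-x_i}t\Big).$$
The centers are $2t$-separated, so
$$\omega(f,h)_q\le Ca(kt^d)^{1/q}\min\{1,(h/t)^{\lfloor s\rfloor+1}\}.$$
Thus $\|f\|_{B^s_{q,r}}\le Cat^{-s}(kt^d)^{1/q}$, and $f\in\mathcal B$ for $a=c\,t^s(kt^d)^{-1/q}$.

Let $\Phi$ have two hidden layers and at most $N$ neurons. The hyperplanes of its first layer miss at least $k/2$ balls. On each of these balls every first-layer output is affine, so $\Phi$ is a sum of at most $N$ ridge functions there. Applying Lemma 16 to each ball after rescaling gives
$$\|f-\Phi\|_{L^2(\Omega)}\ge c\,a(kt^d)^{1/2}=c'\,t^\gamma k^{-\delta}.$$
Substitute $t\asymp N^{-d/(d-1)}$ and $k\asymp N\log N$. ∎

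The proof places no bound on the weights. It also applies when each second-layer neuron has its own arbitrary continuous activation.

**Theorem 19 (Exact approximation exponents).** For every $L\ge2$, there is $C$ such that, for large $N$,
$$N^{-\rho_L}(\log N)^{-C}\le E_L(N)\le N^{-\rho_L}(\log N)^{C}.$$

*Proof.* The upper bound is Corollary 14 with $W=\lfloor N/(\log N)^{C'}\rfloor$ for a large constant $C'$.

For the lower bound, Siegel [8, Thm. 3] shows that networks of width $N$ and depth $L$ have worst-case $L^2$ error at least $c\,(N^2L^2\log(NL))^{-s/d}$ on $\mathcal B$. This accounts for the term $2s/d$.

The term $2L$ follows from the argument of [3], [10]. A fixed multiple of $x_1^2$ lies in $\mathcal B$. On each line parallel to the first axis, a network has at most $(N+1)^L$ affine pieces. An affine function has squared error at least $\ell^5/180$ against $x_1^2$ on an interval of length $\ell$. Convexity and Fubini's theorem give $E_L(N)\ge cN^{-2L}$.

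Theorem 18 supplies the remaining term of $\rho_2$. ∎

**Corollary 20 (Minimum depth).**
$$L^*=\begin{cases}3,& d\delta<s<d\delta\,\dfrac{d^2-d+1}{d^2-2d+2},\\[2mm] \max\{2,\lceil s/d\rceil\},&\text{otherwise.}\end{cases}$$

*Proof.* Lemma 16, applied to one bump in the ball inscribed in $\Omega$, gives $E_1(N)\ge cN^{-\gamma/(d-1)}$. Since $\gamma/(d-1)<2s/d$, we have $L^*\ge2$.

The inequality $\delta+d\gamma/(d-1)<2s/d$ is equivalent to the upper bound on $s$ in the first case. That bound is at most $3d/4$, so in this case $\rho_2<2s/d=\rho_3$. In the second case, $\rho_L=\min\{2s/d,2L\}$ for every $L\ge2$. Theorem 19 gives the formula. ∎

The exponents do not depend on $r$. Since $B^s_{q,1}\subset W^{s,q}\subset B^s_{q,\infty}$, they also hold for Sobolev balls. For $W^{1,q}([0,1]^2)$ with $1<q<2$, they are
$$\rho_2=\min\Big\{1,\ \frac72-\frac3q\Big\},\qquad \rho_3=1.$$

## VI. Conclusion

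We have determined the $L^2$ approximation exponent of ReLU networks with any fixed number $L\ge2$ of hidden layers on Besov and Sobolev balls with $d\ge2$ and $1\le q<2$. With three or more hidden layers, the exponent is set by the number of parameters and the number of linear pieces. With two, it is also limited by localization, because a bump missed by the first layer must be formed from ridge functions alone. As the smoothness approaches the embedding threshold, this obstruction costs half of the exponent, so two hidden layers need nearly the square of the neuron count that three need. The depth required for optimal approximation thus depends on the spatial inhomogeneity of the target as well as on its smoothness.
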